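# REPRESENTING AFFINE MAXIMIZER AUCTIONS WITH CONJUGATE BOOSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural Affine Maximizers (NAMs) are truthful auctions in which a continuous function on the outcome space takes the place of a finite menu. The main theorem about them says that every affine maximizer auction is reproduced exactly by an NAM whose boosting function is concave. Its existing proof enlarges the menu, takes a concave envelope, and obtains continuity from linear-programming duality. In this note, we prove the same theorem with one formula and one chain of inequalities. The formula is the classical conjugate of a value function, taken over the bounded set of profiles that the auction evaluates. The proof invokes no external theorem, gives a Lipschitz constant independent of the menu, and also covers weighted buyers and infinite menus.

## 1 INTRODUCTION

Affine Maximizer Auctions (AMAs) are a standard search space for learning truthful auctions with high revenue [5, 6, 13]. An AMA lists finitely many outcomes, gives each a boost, and selects the one with the largest boosted welfare. The list may have to be very long when there are many goods.

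Recently, the authors of [2] introduced the Neural Affine Maximizer (NAM), which uses a continuous boosting function instead of a list. They restrict this function to be concave, so that outcomes can be computed by convex optimization. Their main theorem [2, Theorem 3.2] shows that every AMA remains available under this restriction.

However, their proof, the only one we know of, is indirect. It first adds all $(n+1)^m$ vertices of the outcome space to the menu, with a penalty large enough to leave the auction unchanged. It then defines the boosting function by a linear program, and derives continuity from strong duality after showing that the dual polyhedron contains no line. Finally, two arguments by contradiction recover the outcomes and the payments.

To avoid these steps, we use the **conjugate boost**. Each outcome receives the largest boost with which it never beats the original menu, at any profile the auction evaluates. This function is an infimum of affine functions with bounded slopes, hence concave and continuous. A single chain of inequalities then recovers both outcomes and payments. The complete proof is in Appendix B.1.

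The conjugation itself is not new. Up to sign and the choice of domain, it is the *canonical pricing function* of Hart and Reny [9] and Ben Moshe et al. [3] for a single buyer. Our contribution is to observe that, on a suitable bounded domain, it proves the whole multi-buyer theorem.¹

¹ Appendix A gives a fuller account of earlier work.

## 2 PRELIMINARY

**Auction Model** We work in the model of [2], with $n$ additive buyers and $m$ goods. Type profiles $\boldsymbol t=(t_1,\dots,t_n)$ range over a non-empty compact set $\mathcal T\subseteq\mathbb R_+^{nm}$. Outcomes range over
$$\mathcal X:=\Big\{\boldsymbol x\in\mathbb R_+^{nm}:\ \textstyle\sum_{i\in[n]}x_{ij}\le 1\ \text{ for all } j\in[m]\Big\}.$$
We write $\langle\boldsymbol t,\boldsymbol x\rangle=\sum_i\langle t_i,x_i\rangle$ for the welfare and $\|\cdot\|$ for the Euclidean norm. The profile $\boldsymbol t[-i]$ is $\boldsymbol t$ with $t_i$ replaced by zero, and need not lie in $\mathcal T$. A *direct mechanism* is a pair of maps $\boldsymbol x^{\rm DIR}:\mathcal T\to\mathcal X$ and $\boldsymbol p^{\rm DIR}:\mathcal T\to\mathbb R^n$.

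**Definition 2.1** (AMA). An AMA is a menu $\{(\boldsymbol x^\kappa,\lambda^\kappa)\}_{\kappa\in[L]}$ with $L\ge1$, $\boldsymbol x^\kappa\in\mathcal X$ and $\lambda^\kappa\in\mathbb R$. The affine social welfare of entry $\kappa$ at $\boldsymbol s\in\mathbb R^{nm}$ is $\mathrm{ASW}(\kappa;\boldsymbol s):=\langle\boldsymbol s,\boldsymbol x^\kappa\rangle+\lambda^\kappa$. The AMA *induces* a direct mechanism if, for each $\boldsymbol t\in\mathcal T$, there are entries $\kappa^*,\kappa^{-1},\dots,\kappa^{-n}$ such that, for all $i\in[n]$,
$$
\begin{aligned}
&\kappa^*\in\operatorname{argmax}_{\kappa}\mathrm{ASW}(\kappa;\boldsymbol t),\qquad \kappa^{-i}\in\operatorname{argmax}_{\kappa}\mathrm{ASW}(\kappa;\boldsymbol t[-i]),\\
&\boldsymbol x^{\rm DIR}(\boldsymbol t)=\boldsymbol x^{\kappa^*},\qquad p_i^{\rm DIR}(\boldsymbol t)=\mathrm{ASW}(\kappa^{-i};\boldsymbol t[-i])-\mathrm{ASW}(\kappa^*;\boldsymbol t[-i]).
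\end{aligned}\tag{1}
$$

**Definition 2.2** (NAM). An NAM is a continuous function $\lambda^{\rm NAM}:\mathcal X\to\mathbb R$. The affine social welfare of outcome $\boldsymbol x$ at $\boldsymbol s$ is $\mathrm{ASW}(\boldsymbol x;\boldsymbol s):=\langle\boldsymbol s,\boldsymbol x\rangle+\lambda^{\rm NAM}(\boldsymbol x)$. The NAM *induces* a direct mechanism if, for each $\boldsymbol t\in\mathcal T$, there are outcomes $\boldsymbol x^*,\boldsymbol x^{-1},\dots,\boldsymbol x^{-n}$ such that, for all $i\in[n]$,
$$
\begin{aligned}
&\boldsymbol x^*\in\operatorname{argmax}_{\boldsymbol x\in\mathcal X}\mathrm{ASW}(\boldsymbol x;\boldsymbol t),\qquad \boldsymbol x^{-i}\in\operatorname{argmax}_{\boldsymbol x\in\mathcal X}\mathrm{ASW}(\boldsymbol x;\boldsymbol t[-i]),\\
&\boldsymbol x^{\rm DIR}(\boldsymbol t)=\boldsymbol x^*,\qquad p_i^{\rm DIR}(\boldsymbol t)=\mathrm{ASW}(\boldsymbol x^{-i};\boldsymbol t[-i])-\mathrm{ASW}(\boldsymbol x^*;\boldsymbol t[-i]).
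\end{aligned}\tag{2}
$$

Both definitions allow ties to be broken arbitrarily.

## 3 CONJUGATE BOOSTS

This section constructs the boosting function and states the main theorem.

### 3.1 Definition

**Definition 3.1** (Conjugate Boost). Given an AMA, let
$$\mathcal S:=\{\boldsymbol t,\boldsymbol t[-1],\dots,\boldsymbol t[-n]\ :\ \boldsymbol t\in\mathcal T\},\qquad W(\boldsymbol s):=\max_{\kappa\in[L]}\mathrm{ASW}(\kappa;\boldsymbol s).$$
The *conjugate boost* of the AMA is
$$\boxed{\ \lambda^{\rm NAM}(\boldsymbol x):=\inf_{\boldsymbol s\in\mathcal S}\big(W(\boldsymbol s)-\langle\boldsymbol s,\boldsymbol x\rangle\big).\ }\tag{3}$$

### 3.2 Connection between Conjugate Boosts and AMA

The following is Theorem 3.2 of [2], with the NAM given explicitly.

**Theorem 3.2.** *For every AMA, the conjugate boost $\lambda^{\rm NAM}$ has the following properties.*

*(a) It is real-valued, continuous and concave on $\mathcal X$. In particular, it is an NAM.*

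*(b) This NAM induces every direct mechanism that the AMA induces.*

All proofs appear in Appendix B.

**Remark 3.3** (Choice of $\mathcal S$). *The proof works for any bounded set containing $\mathcal S$. The profiles $\boldsymbol t[-i]$ are included to preserve payments, and boundedness gives finiteness and continuity. For example, take $n=m=1$ and the one-entry menu $\{(0,0)\}$, so that $W\equiv0$. The infimum in Equation (3) over $[0,1]$ is $-x$, whereas over $\mathbb R_+$ it is $-\infty$ for every $x>0$.*

**Remark 3.4** (Generality). *The proof gives the Lipschitz constant $\max_{\boldsymbol t\in\mathcal T}\|\boldsymbol t\|$, whatever the menu. It applies unchanged to an infinite menu, provided the maximum defining $W$ is attained at each point of $\mathcal S$. It also covers buyer weights $w_i>0$. A weighted AMA or NAM is the unweighted one run on $(w_1t_1,\dots,w_nt_n)$, with payment $i$ divided by $w_i$, so it suffices to apply the theorem to the rescaled type space.*

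## 4 PARAMETERIZATION OF CONJUGATE BOOSTS

The proof in [2] produces a boosting function with finitely many affine pieces, although the theorem does not ask for this. This section recovers that by-product. It is not needed for Theorem 3.2.

An Input Convex Neural Network (ICNN, [1]) with ReLU activations computes $z_0=0$ and $z_k=\mathrm{ReLU}(A_kz_{k-1}+\ell_k(\boldsymbol x))$ for $k\in[K]$, and outputs $A_{K+1}z_K+\ell_{K+1}(\boldsymbol x)$. Here the maps $\ell_k$ are affine and the matrices $A_k$ are entrywise non-negative.

**Proposition 4.1.** *Replace $\mathcal S$ in Equation (3) by a closed cube $Q\supseteq\mathcal S$. Then Theorem 3.2 still holds, $\lambda^{\rm NAM}$ is a minimum of finitely many affine functions, and an ICNN computes $-\lambda^{\rm NAM}$ exactly.*

## 5 CONCLUSIONS AND DISCUSSIONS

This note proves that concave NAMs reproduce all AMAs by defining boosts from the optimal affine welfare. The argument needs no enlarged menu, convex decomposition or duality theorem, and it never uses the fact that $\mathcal X$ is a polytope.

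Two limitations are shared with [2]. First, the theorem is an inclusion: the NAM may have more maximizers than the AMA, and so may induce further mechanisms. Second, the result concerns expressiveness only. We do not claim that the network in Proposition 4.1 is small, or that training finds it.

# APPENDIX

## A FURTHER RELATED WORKS

**Canonical Pricing Functions.** For a single buyer with payoff function $b$, the canonical price of an allocation $g$ is $\sup_{v\in\mathbb R_+^m}(\langle g,v\rangle-b(v))$. See Ben Moshe et al. [3, Section 2.3], who follow Hart and Reny [9]. This is the lowest price at which $g$ is never strictly preferred, and it agrees with the original price on the allocations that are sold. It is the closest antecedent of our argument: Equation (3) treats all $n$ buyers as one buyer who faces the prices $-\lambda^\kappa$. Since their valuations are unbounded, their prices can be infinite, which an NAM does not permit. Hart and Nisan [8] study mechanisms on restricted domains of valuations, and also extend pricing functions by suprema of affine functions.

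**Conjugate Duality.** Equation (3) is a Fenchel conjugate [12] up to sign, and the chain (5) below is the usual reason that double conjugation preserves optimizers. Nöldeke and Samuelson [11] develop this duality between tariffs and utilities on compact spaces, even without quasi-linearity. Frongillo and Kash [7] characterize truthfulness on non-convex type spaces through suprema of affine functions. Obtaining a Lipschitz function as an infimum of uniformly Lipschitz ones is the device of McShane [10]. This note borrows these ideas and proves directly what it needs from them.

## B OMITTED PROOFS

### B.1 Proof of Theorem 3.2

**Theorem 3.2.** *For every AMA, the conjugate boost $\lambda^{\rm NAM}$ has the following properties.*

*(a) It is real-valued, continuous and concave on $\mathcal X$. In particular, it is an NAM.*

*(b) This NAM induces every direct mechanism that the AMA induces.*

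*Proof.* **Step (a).** By the definition of $W$, we have $W(\boldsymbol s)-\langle\boldsymbol s,\boldsymbol x^\kappa\rangle\ge\lambda^\kappa$ for every $\boldsymbol s$. Hence
$$\lambda^{\rm NAM}(\boldsymbol x^\kappa)\ge\lambda^\kappa\qquad\text{for all }\kappa\in[L].\tag{4}$$
Each function of $\boldsymbol x$ under the infimum in (3) is affine and $R$-Lipschitz, where $R:=\max_{\boldsymbol t\in\mathcal T}\|\boldsymbol t\|$. Taking infima gives $\lambda^{\rm NAM}(\boldsymbol x)\ge\lambda^{\rm NAM}(\boldsymbol y)-R\|\boldsymbol x-\boldsymbol y\|$ for all $\boldsymbol x,\boldsymbol y\in\mathcal X$. So $\lambda^{\rm NAM}$ is finite (take $\boldsymbol y=\boldsymbol x^1$ and use (4)) and $R$-Lipschitz. As an infimum of affine functions, it is concave.

**Step (b).** Let $\boldsymbol s\in\mathcal S$, and let $\kappa$ be any optimal entry of the AMA at $\boldsymbol s$. For every $\boldsymbol x\in\mathcal X$,
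$$
\langle\boldsymbol s,\boldsymbol x\rangle+\lambda^{\rm NAM}(\boldsymbol x)
\ \overset{(3)}{\le}\ W(\boldsymbol s)
\ =\ \langle\boldsymbol s,\boldsymbol x^\kappa\rangle+\lambda^\kappa
\ \overset{(4)}{\le}\ \langle\boldsymbol s,\boldsymbol x^\kappa\rangle+\lambda^{\rm NAM}(\boldsymbol x^\kappa).\tag{5}
$$
Thus $\boldsymbol x^\kappa$ is optimal for the NAM at $\boldsymbol s$, and setting $\boldsymbol x=\boldsymbol x^\kappa$ shows that $\lambda^{\rm NAM}(\boldsymbol x^\kappa)=\lambda^\kappa$.

Now take a mechanism induced by the AMA, a profile $\boldsymbol t\in\mathcal T$, and entries as in (1). Apply the above to $(\boldsymbol s,\kappa)=(\boldsymbol t,\kappa^*)$ and to each $(\boldsymbol t[-i],\kappa^{-i})$. The outcomes $\boldsymbol x^*:=\boldsymbol x^{\kappa^*}$ and $\boldsymbol x^{-i}:=\boldsymbol x^{\kappa^{-i}}$ are then maximizers as required in (2). They keep their original boosts, so the payments in (2) equal those in (1) term by term. □

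### B.2 Proof of Proposition 4.1

**Proposition 4.1.** *Replace $\mathcal S$ in Equation (3) by a closed cube $Q\supseteq\mathcal S$. Then Theorem 3.2 still holds, $\lambda^{\rm NAM}$ is a minimum of finitely many affine functions, and an ICNN computes $-\lambda^{\rm NAM}$ exactly.*

*Proof.* The proof in Appendix B.1 applies with $R:=\max_{\boldsymbol s\in Q}\|\boldsymbol s\|$.

The cube is covered by the finitely many polytopes
$$Q_\kappa:=\{\boldsymbol s\in Q:\ \mathrm{ASW}(\kappa;\boldsymbol s)\ge\mathrm{ASW}(\kappa';\boldsymbol s)\text{ for all }\kappa'\in[L]\}.$$
List all their vertices as $\boldsymbol v^1,\dots,\boldsymbol v^{K+1}$, repeating one if necessary so that $K\ge1$. For fixed $\boldsymbol x$, the function $\boldsymbol s\mapsto W(\boldsymbol s)-\langle\boldsymbol s,\boldsymbol x\rangle$ is affine on each non-empty $Q_\kappa$, so its minimum there is attained at a vertex. Therefore
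$$-\lambda^{\rm NAM}(\boldsymbol x)=\max_{k\in[K+1]}a_k(\boldsymbol x),\qquad a_k(\boldsymbol x):=\langle\boldsymbol v^k,\boldsymbol x\rangle-W(\boldsymbol v^k).$$

It remains to compute this maximum, for which we use the construction of Chen et al. [4], also used in [2]. Set $z_0=0$ and $z_k=\mathrm{ReLU}\big(z_{k-1}+a_k(\boldsymbol x)-a_{k+1}(\boldsymbol x)\big)$ for $k\in[K]$. Then
$$z_k+a_{k+1}(\boldsymbol x)=\max\{z_{k-1}+a_k(\boldsymbol x),\ a_{k+1}(\boldsymbol x)\}.$$
By induction, the output $z_K+a_{K+1}(\boldsymbol x)$ of this ICNN equals $\max_k a_k(\boldsymbol x)=-\lambda^{\rm NAM}(\boldsymbol x)$. □
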